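\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\omega}
\newcommand{\bigo}{\textup{O}}
\newcommand{\nb}{\bar n}
\newcommand{\bfix}{\beta_{\mathrm{fix}}}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{Multiscale Frequency Estimation with an Optimal Number of Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiscale Fourier algorithm of Christlieb, Lawlor and Wang finds a frequency $\oo$ from the phases $\eps_j\oo \bmod 1$, each known up to an error $\delta<\frac14$. With $Q=1/(2\delta)$, their theorem covers a dynamic range $R$ using $\log_{Q-1}R+\bigo(1)$ time shifts $\eps_j$. We show that the optimal number of adaptively chosen shifts is $\log_QR+\bigo(1)$. A deterministic polynomial-time algorithm attains it with the same largest shift and the same accuracy. When $k$ frequencies share the shifts and a fraction $\gamma$ may be left unresolved, the additive term is $\bigo(\log(1/\gamma))$, and this order is sharp for non-integer $Q$. For shifts fixed in advance we raise the base of the logarithm from $Q-1$ to any number below $\lfloor Q\rfloor$, and to $Q-o(1)$ for large $Q$, with linear-time decoding. Fixed shifts asymptotically match adaptive ones exactly when $Q$ is an integer. We also find the optimal rate of list decoding when a constant fraction of the phases is arbitrary.
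\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Sparse Fourier algorithms recover a signal with $k$ active frequencies in a band of width $N\gg k$ in time sub-linear in $N$. Most of them sort the frequencies into bins with a short FFT, and then identify the frequency in each bin from the way its phase turns when the samples are shifted in time \cite{HIKP,LWC,Kap,LN}. A shift $\eps$ reveals $\eps\oo$ modulo one, up to noise. Each shift costs a new set of samples and a new FFT, so both the sampling cost and the FFT cost are proportional to the number of shifts.

Christlieb, Lawlor and Wang \cite[Theorem 4.2]{CLW} proved that if every phase error is less than $\delta$, then shifts growing geometrically with ratio $(1-2\delta)/(2\delta)$ determine $\oo$ to within $\delta/E$, where $E$ is the largest shift. Put
\[
 Q=\frac1{2\delta},\qquad R=NE .
\]
Their procedure then takes $\log_{Q-1}R+\bigo(1)$ shifts.\footnote{Implied constants may depend on $\delta$, but never on $R$, $k$, $L$ or $\gamma$.} We say that it has \emph{growth factor} $Q-1$. This factor tends to $1$ as $\delta$ approaches $\frac14$.

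To our knowledge, no larger growth factor has been proved for this problem. The multiscale method was carried to high dimensions in \cite{CCW}. Robust phase estimation \cite{KLY,BG} uses the same recursion, with ratio $2$ at $\delta=\frac16$. The location routines of \cite{HIKP,Kap,LN} use logarithmically many shifts without optimizing the constant. The robust Chinese remainder theorem \cite{WX} tolerates errors of a quarter of the common factor of the moduli, which gives a growth factor of at most $Q/2$. Diophantine bounds for the related grid cell codes appear in \cite{VU}.

The closest results on the limits of such procedures come from zero-error information theory. An encoder that may send arbitrary points of the circle achieves the rate $\log Q$ with feedback \cite{Sha} or with list decoding \cite{Eli}. Without these, its rate is governed by the Shannon capacity of a circle graph \cite{Lov,dBBZ}, for which good subgroup codes were constructed in \cite{Pol,BPZ}. In frequency estimation the encoder is far more restricted. It must be of the form $\oo\mapsto\eps\oo$, the message $\oo$ is a real number, and one $\eps$ has to serve all $k$ bins.

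In this paper we improve the theorem of \cite{CLW} in two ways, keeping its error bound $\delta$, its largest shift and its accuracy. The first improvement also keeps the shifts fixed in advance. We turn any subgroup code in a torus into a multiscale procedure with linear-time decoding (Theorem~\ref{theo:fixed}). This gives every growth factor below $\lfloor Q\rfloor$, and so beats $Q-1$ for every $\delta<\frac14$.

The second improvement is our main result (Theorem~\ref{theo:main}). By keeping a short list of candidate intervals and choosing the shifts adaptively, we resolve all but a fraction $\gamma$ of $k$ frequencies with
\begin{equation}\label{eq:intro}
 \log_QR+\bigo(\log(1/\gamma))
\end{equation}
common shifts. For one frequency this is optimal up to an additive constant. For non-integer $Q$ and $\gamma\ge1/\min\{k,R\}$ the order of the second term is optimal as well (Theorem~\ref{theo:lower}). The table gives the asymptotic number of shifts per bit of $R$. Its first row corresponds to the ratio $2.5$ used in the experiments of \cite{CLW}.
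\begin{center}
\begin{tabular}{c|ccc}
$\delta$ & \cite{CLW} & fixed shifts, base $\lfloor Q\rfloor$ & adaptive (optimal)\\ \hline
$1/7$ & 0.756 & 0.631 & 0.553\\
$1/6$ & 1 & 0.631 & 0.631\\
$0.24$ & 8.66 & 1 & 0.944
\end{tabular}
\end{center}
For a given $\delta$ the saving is a constant factor, so the order of the running time of the full Fourier algorithm does not change. The factor is unbounded as $\delta\to\frac14$.

Section~\ref{sec:prelim} sets out the model. Sections~\ref{sec:fixed} and~\ref{sec:adaptive} give the two algorithms, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:gross} allows some of the phases to be arbitrary, and shows that two rounds of shifts already give every growth factor below $Q$. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and noise model}
Let $\T=\R/\Z$. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to $\Z$. On $\T^n$ we use $\|x\|=\max_i\|x_i\|$. An unmarked logarithm is binary. Running times count operations on real numbers, including comparisons, floors and square roots. Except in Theorem~\ref{theo:list} we assume $0<\delta<\frac14$, and we put $\eta=2\delta=1/Q$.

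Replacing $\oo$ by $E\oo$ and $\eps$ by $\eps/E$, we may assume that
\[
 \oo\in I:=[-R/2,R/2),\qquad 0<\eps\le1 .
\]
We take $R\ge2$. A shift $\eps$ produces a \emph{reading} $b\in\T$, and $\oo$ is \emph{consistent} with it if
\begin{equation}\label{eq:reading}
 \|\eps\oo-b\|<\delta .
\end{equation}
This is the hypothesis of \cite[Theorem 4.2]{CLW}, and nothing else is assumed about the errors. An algorithm \emph{resolves} the frequency if its output is within $\delta$ of every $\oo\in I$ that is consistent with all the readings. Such an output exists exactly when these $\oo$ form a set of diameter at most $\eta$. No better accuracy can be guaranteed, because every $\oo\in(-\delta,\delta)$ is consistent with the reading $0$ at every shift. When there are $k$ frequencies, each shift produces one reading for each of them, labelled by its index.

We say that $\eps$ \emph{separates} a number $d$ if $\|\eps d\|\ge\eta$. Two frequencies have a common consistent reading at $\eps$ if and only if $\eps$ does not separate their difference.

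\subsection{Review of the geometric procedure}
Both of our algorithms end with a bounded number of steps of the procedure of \cite{CLW}. We use it in the following form.

\begin{lem}[{\cite[Theorem 4.2]{CLW}}]\label{lem:clw}
Suppose that $\oo$ lies in a known interval of length $\ell\ge1$. Then the shifts
\[
 \eps_j=\min\Bigl\{1,\frac{(1-\eta)(Q-1)^j}{\ell}\Bigr\},\qquad
 0\le j\le\Bigl\lceil\log_{Q-1}\frac{\ell}{1-\eta}\Bigr\rceil,
\]
resolve $\oo$ with $\bigo(1)$ operations per shift. They do not depend on the position of the interval.
\end{lem}

\begin{proof}
The solutions of \eqref{eq:reading} at $\eps_j$ form open intervals of length $\eta/\eps_j$ with gaps of length $(1-\eta)/\eps_j$. An interval of length at most $(1-\eta)/\eps_j$ meets at most one of them. The reading therefore narrows it to length at most $\eta/\eps_j\le(1-\eta)/\eps_{j+1}$. The last shift is $1$, and we output the midpoint of the last interval.
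\end{proof}

\section{Fixed Shifts: Unwrapping with a Subgroup Code}\label{sec:fixed}

The procedure of Lemma~\ref{lem:clw} works from coarse scales to fine ones, and each step must absorb the error left by the step before. We work in the opposite direction. We first spend a bounded number of shifts to learn a few phases at the finest scale very precisely. This precision is then handed up from scale to scale, so that each step has to absorb little more than its own error. The first lemma supplies the initial precision.

\begin{lem}\label{lem:pin}
There is an integer $K\ge1$, depending only on $\delta$, with the following property. For every $\zeta>0$ there is an integer $J$ such that readings of $x,2x,\dots,Jx\in\T$ determine $Kx$ with error less than $\zeta$.
\end{lem}

\begin{proof}
Let $q_0=\lceil1/(1-2\eta)\rceil$, $K=q_0!$ and $J=\lceil q_0(K/\zeta+1)\rceil$. The points consistent with the readings form a union of boundedly many arcs, so one such point $x'$ can be found in bounded time. The difference $d=x-x'$ satisfies $\|jd\|<\eta$ for $1\le j\le J$.

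By Dirichlet's theorem, $s:=\|qd\|<1-2\eta$ for some $1\le q\le q_0$. Suppose that $s\ge\zeta/K$, and let $i=\lceil\eta/s\rceil$. Then $iq\le J$ and $is\in[\eta,1-\eta]$, so $\|iqd\|\ge\eta$, a contradiction. Hence $\|Kd\|\le Ks<\zeta$, and we output $Kx'$.
\end{proof}

For a finite subgroup $H\ne\{0\}$ of $\T^n$, let $d(H)$ be the least value of $\|x\|$ over its nonzero elements.

\begin{theo}\label{theo:fixed}
Suppose that $d(H)>\eta$, and let $\beta=|H|^{1/n}$. For every $R$ there is an explicit set of $\log_\beta R+\bigo(1)$ shifts that resolves every $\oo\in I$ in $\bigo(\log R)$ operations. The implied constants depend only on $\delta$ and $H$.
\end{theo}

\begin{proof}
\emph{A matrix with kernel $H$.} Let $h=|H|$. The preimage of $H$ in $\R^n$ is a lattice containing $\Z^n$. The inverse $B_0$ of a basis matrix of this lattice is an integer matrix with $|\det B_0|=h$, and its kernel on $\T^n$ is $H$. Write $B_0=UDV$ in Smith normal form, with $U,V$ unimodular and $D$ positive diagonal. Let $\Pi$ be the permutation matrix of an $n$-cycle, and set $B=V^{-1}\Pi DV$. Then $B$ is an integer matrix with kernel $H$ on $\T^n$, and
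\[
 B^n=h\cdot\mathrm{Id}.
\]
In particular the $\ell_\infty$ operator norms of $B^{-j}$, $j\ge0$, are bounded by some $\kappa$. Fix $\zeta>0$ such that
\begin{equation}\label{eq:zeta}
 \eta+2\kappa\zeta\le d(H),\qquad (1+n\cdot n!)\,\zeta\le\tfrac14,
\end{equation}
and take $K$ and $J$ from Lemma~\ref{lem:pin}.

\emph{The shifts.} Let $t$ be the least integer with $h^{nt}\ge R+1$, and put $P_i=1+i\,n!\,h^t$ for $1\le i\le n$. These numbers are pairwise coprime. Indeed, a prime dividing $P_i$ and $P_{i'}$ does not divide $n!\,h^t$, so it divides $i-i'$, which is impossible for $0<|i-i'|<n$. For a constant $W\ge2$ put
\[
 x=\oo/W,\qquad y=(x/P_1,\dots,x/P_n),\qquad y_j=B^jy\in\T^n .
\]
We take a reading of each coordinate of $y_j$ for $0\le j<nt$. We also take a reading of $jh^tx/(KP_i)$ for $1\le j\le J$ and $1\le i\le n$.

Each of these quantities has the form $\eps\oo$ with $\eps$ independent of $\oo$. Since the entries of $B^j$ are $\bigo(h^t)$ and $P_i>h^t$, a large enough constant $W$ makes all $|\eps|\le1$. A negative shift is replaced by its absolute value and the reading is negated. A zero shift is omitted and assigned the reading $0$. The number of shifts is at most $n^2t+nJ=\log_\beta R+\bigo(1)$.

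\emph{Unwrapping.} Lemma~\ref{lem:pin} gives us $y_{nt}=h^ty$ up to an error $e\in\R^n$ with $|e|_\infty<\zeta$. Put $e_j=B^{j-nt}e$, so that $|e_j|_\infty<\kappa\zeta$. Suppose that we know $y_{j+1}+e_{j+1}$. Its $h$ preimages under $B$ form the coset $y_j+e_j+H$. The point $y_j+e_j$ is at distance less than $\delta+\kappa\zeta$ from the vector of readings of $y_j$. Every other point of the coset is at distance more than
\[
 d(H)-\delta-\kappa\zeta\ge\delta+\kappa\zeta
\]
from that vector. So the nearest preimage is $y_j+e_j$, and we find it in bounded time. After $nt$ steps we know $y+h^{-t}e$.

\emph{Recovering $\oo$.} By \eqref{eq:zeta} we now have real numbers $r_i\equiv x+f_i\pmod{P_i}$ with $|f_i|<\frac14$. We combine them as in \cite{WX}. The number $z=x+f_1-r_1$ is an integer, and $r_i-r_1\equiv z+f_i-f_1\pmod{P_i}$. Rounding $r_i-r_1$ thus gives $z$ modulo $P_i$. The Chinese remainder theorem gives $z$, and hence $x+f_1$, modulo $\prod_iP_i\ge R+1$. This takes $\bigo(\log R)$ operations, and it determines $x+f_1$ because $|x+f_1|<(R+1)/2$. Now $\oo$ lies in a known interval of length $W/2$, and Lemma~\ref{lem:clw} resolves it with $\bigo(1)$ further fixed shifts.
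\end{proof}

Define
\[
 \Gamma(\eta)=\sup\bigl\{|H|^{1/n}: n\ge1,\ H\le\T^n,\ d(H)>\eta\bigr\}.
\]
We quote two results on subgroup codes.
\begin{itemize}
\item[(i)] For integers $m\ge3$ and $n\ge1$, let $p=((m-2)m^n+1)/(m-1)$. There is a subgroup $H\le\T^n$ with $|H|\ge p$ and $d(H)\ge(p+1)/(mp)$. This is \cite[Theorem 9.3.3]{Pol}, and also the case $b=r=s=1$ of \cite[Theorem 1.7]{BPZ}.
\item[(ii)] The supremum of $|H|^{1/n}$ over all $n$ and all $H\le\T^n$ with $d(H)\ge1/x$ is $x-o(1)$ as $x\to\infty$ \cite[Theorem 1.6]{BPZ}.
\end{itemize}

\begin{coro}\label{coro:fixed}
For every $1<\beta<\Gamma(\eta)$, a fixed set of $\log_\beta R+\bigo_\beta(1)$ shifts resolves every frequency in $\bigo_\beta(\log R)$ operations. We have $\Gamma(\eta)\ge\lfloor Q\rfloor>Q-1$ for every $\delta<\frac14$, and $\Gamma(\eta)\ge Q-o(1)$ as $\delta\to0$.
\end{coro}

\begin{proof}
The first statement follows from Theorem~\ref{theo:fixed}. If $Q$ is not an integer, the subgroup of $\T$ of order $\lfloor Q\rfloor$ has $d(H)>\eta$. If $Q$ is an integer, then $Q\ge3$, and we use (i) with $m=Q$ and $n\to\infty$. The last statement follows from (ii) with $x$ slightly below $Q$.
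\end{proof}

\section{An Optimal Multiscale Algorithm}\label{sec:adaptive}

\subsection{Multiscale estimation with lists}
A reading excludes all but a fraction $\eta$ of the circle. To gain the full factor $Q$ from it, the phases of the remaining candidates must be spread evenly around the whole circle. The candidates that survive may then fall into several pieces, so we keep a list of them.

A \emph{cell} of width $w$ is an interval $[aw,(a+1)w)$, identified with its index $a\in\Z$. For each of the $k$ frequencies we keep a list of cells that covers all its consistent values. All lists use the same width $w\ge1$, a power of two. We write $\nb$ for the mean length of the $k$ lists. There are two operations.

\emph{Halving} replaces each cell by its two halves. It uses no shift and leaves $\nb w$ unchanged.

\emph{Pruning} with parameters $0<\alpha\le\tau\le\frac12$ uses the shift $\eps=\alpha/w$. In a list whose reading is $b$, it keeps only the cells with
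\begin{equation}\label{eq:keep}
 \alpha a\in(b-\delta-\tau,\ b+\delta)\pmod1 .
\end{equation}
If $\oo$ lies in cell $a$, then $\eps\oo\in[\alpha a,\alpha a+\tau)$. So no consistent frequency is lost. The arc in \eqref{eq:keep} has length $\eta+\tau<1$.

One shift need not be good for every list. We will see, however, that some shift shrinks the mean length at almost the ideal rate, whatever the readings are.

\subsection{Analysis of a pruning step}
The first lemma is a form of LeVeque's discrepancy inequality \cite{LeV}. For a finite set $A\subset\Z$ define
\[
 D_A(\alpha)=\sum_{a,a'\in A}u\bigl(\alpha(a-a')\bigr),\qquad
 u(x)=\tfrac12\bigl(\{x\}^2-\{x\}+\tfrac16\bigr).
\]

\begin{lem}\label{lem:disc}
Let $n=|A|\ge1$. Then $D_A\ge0$ and $\int_0^1D_A(\alpha)\,d\alpha=n/12$. An open arc of length $\ell<1$ contains $\alpha a$ for at most $n\ell+2(3nD_A(\alpha))^{1/3}$ elements $a\in A$.
\end{lem}

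\begin{proof}
Let $\psi(x)=\{x\}-\frac12$ and $g(y)=\sum_{a\in A}\psi(\alpha a-y)$. The identity $\int_0^1\psi(x-y)\psi(x'-y)\,dy=u(x-x')$ gives $D_A(\alpha)=\int_0^1g^2\ge0$. The integral of $D_A$ is $n/12$ because $u$ has mean zero and $u(0)=\frac1{12}$.

The number of $a$ with $\alpha a\in[y,y+\ell)$ modulo one is $n\ell+g(y+\ell)-g(y)$. The function $g$ has slope $-n$, all its jumps are upward, and $|g|\le n/2$. If $g(y)=c>0$, then $g(y+s)\ge c-ns$ for $0\le s\le c/n$, so $\int_0^1g^2\ge c^3/(3n)$. If $g(y)=-c$, the same argument applies to the left of $y$. Hence $|g|\le(3nD_A(\alpha))^{1/3}$ everywhere.
\end{proof}

Let $L$ be an integer with $\nb\le2L$. To limit the cost of computation, cut each list into as few \emph{pieces} of at most $L$ cells as possible. There are at most $k+k\nb/L\le3k$ pieces. Let $D(\alpha)$ be the sum of $D_A(\alpha)$ over all pieces $A$.

\begin{lem}\label{lem:prune}
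Suppose that $16\le\nb\le2L$, and let $\tau=\nb^{-1/4}$. The mean of $D$ on $[0,\tau]$ is at most $k\nb/(12\tau)$. If $\alpha\in(0,\tau]$ satisfies
\begin{equation}\label{eq:good}
 D(\alpha)\le\frac{k\nb}{6\tau},
\end{equation}
then, for any readings, the mean length $\nb'$ after pruning satisfies
\begin{equation}\label{eq:shrink}
 \nb'\le\eta\nb\,\bigl(1+4Q\nb^{-1/4}\bigr).
\end{equation}
\end{lem}

\begin{proof}
The first claim holds because $D\ge0$ and $\int_0^1D=k\nb/12$. For the second, apply Lemma~\ref{lem:disc} to each piece and then use H\"older's inequality:
\begin{align*}
 k\nb'&\le(\eta+\tau)k\nb+2\sum_A\bigl(3|A|D_A(\alpha)\bigr)^{1/3}\\
 &\le(\eta+\tau)k\nb+2\Bigl(3\cdot3k\cdot k\nb\cdot\frac{k\nb}{6\tau}\Bigr)^{1/3}
 \le k\bigl(\eta\nb+4\nb^{3/4}\bigr).\qedhere
\end{align*}
\end{proof}

Once the lists are short, it remains to remove cells that lie far apart. Put $\tau_0=(1-2\eta)/4$. Two cells $a,a'$ of the same list form a \emph{far pair} if $a-a'\ge1/\tau_0$. Define
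\[
 v(x)=\min\bigl\{1,\ (\tfrac12-\|x\|)/\tau_0\bigr\}.
\]

\begin{lem}\label{lem:far}
Let $d_1,\dots,d_P$ be the differences of the far pairs, and let $F(\alpha)=\sum_iv(\alpha d_i)$. The mean of $F$ on $[0,\tau_0]$ is at most $(1-\tau_0/2)P$. Pruning with parameters $\alpha$ and $\tau_0$ leaves at most $F(\alpha)$ far pairs.
\end{lem}

\begin{proof}
We have $0\le v\le1$, and the mean of $v$ is $1-\tau_0$. Since $\tau_0d_i\ge1$, complete periods of $v(\alpha d_i)$ fill at least half of $[0,\tau_0]$. This proves the first claim. If both cells of the $i$th pair satisfy \eqref{eq:keep}, then $\|\alpha d_i\|\le\eta+\tau_0=\frac12-\tau_0$, so $v(\alpha d_i)=1$.
\end{proof}

Suitable values of $\alpha$ can be found by the method of conditional expectations.

\begin{lem}\label{lem:search}
Let $f$ be $u$ or $v$, and let $G(\alpha)=\sum_{i=1}^Pf(\alpha d_i)$ with integers $|d_i|\le4R$. Given $\tau,\zeta\in(0,1)$, one can find in $\bigo(P\log(R/\zeta))$ operations a point $\alpha\in(0,\tau)$ at which $G$ exceeds its mean on $[0,\tau]$ by at most $\zeta P$.
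\end{lem}

\begin{proof}
Since $f$ is periodic and piecewise quadratic, the mean of $G$ on an interval can be computed in $\bigo(P)$ operations. Bisect $[0,\tau]$ repeatedly, always keeping a half with the smaller mean. The Lipschitz constant of $G$ is $\bigo(PR)$, so after $\bigo(\log(R/\zeta))$ steps $G$ varies by at most $\zeta P$ on the remaining interval. Return its midpoint.
\end{proof}

\subsection{Algorithm}
The parameters are $0<\gamma\le\frac12$ and an integer $L\ge n_0:=(16Q)^4$. Initially $w$ is the least power of two with $w\ge R$, and every list is $\{-1,0\}$.
\begin{enumerate}
\item While $w>1$: halve if $\nb<L$, and otherwise prune as in Lemma~\ref{lem:prune}.
\item While $\nb\ge n_0$: prune as in Lemma~\ref{lem:prune}.
\item Set aside the frequencies whose lists have more than $2n_0/\gamma$ cells. While the other lists contain $P>\gamma k/2$ far pairs, prune with $\tau_0$ and an $\alpha$ for which $F(\alpha)\le(1-\tau_0/4)P$.
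\item Set aside the frequencies whose lists still contain a far pair. Apply Lemma~\ref{lem:clw} with $\ell=1+1/\tau_0$ to all the others.
\end{enumerate}
If at some point no consistent value of a frequency remains, its output is arbitrary.

\begin{theo}\label{theo:main}
Let $0<\delta<\frac14$, $R\ge2$ and $k\ge1$. For arbitrary readings, the algorithm uses at most
\[
 \log_QR+\bigo\bigl(L^{-1/4}\log R+\log(1/\gamma)\bigr)
\]
shifts. It sets aside fewer than $\gamma k$ frequencies and resolves all the others. It can be run deterministically in
\[
 \bigo\bigl(k\,(L^2\log R+\gamma^{-1})\log(LR)\bigr)
\]
operations. With random numbers the same guarantees hold, and the expected number of operations is $\bigo(k(L^2\log R+\gamma^{-1}))$.
\end{theo}

\begin{proof}
\emph{Stages (1) and (2).} We halve only when $\nb<L$, so $\nb\le2L$ throughout. We prune only when $\nb\ge n_0$. Thus Lemma~\ref{lem:prune} applies, and it gives $\nb'\le\frac54\eta\nb\le\frac58\nb$.

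Suppose that these stages make $T\ge1$ prunings, and let $\nb_j$ be the mean length just before the $j$th. The product $\nb w$ starts below $4R$, is unchanged by halving, and is at least $1$ before the last pruning. Hence $1\le4R(\frac58)^{T-1}$, so $T=\bigo(\log R)$. The sharper bound \eqref{eq:shrink} gives
\begin{equation}\label{eq:volume}
 1\le4R\,\eta^{T-1}\exp\Bigl(4Q\sum_{j=1}^T\nb_j^{-1/4}\Bigr).
\end{equation}
Stage (1) contributes at most $TL^{-1/4}$ to the sum. In stage (2) the terms are at most $1$, and each is at least $(8/5)^{1/4}$ times the one before, so they contribute $\bigo(1)$. Taking logarithms in \eqref{eq:volume} yields
\[
 T\le\log_QR+\bigo(1+L^{-1/4}\log R).
\]

\emph{Stages (3) and (4).} Now $w=1$, and the lists contain fewer than $kn_0$ cells in total. So stage (3) sets aside fewer than $\gamma k/2$ frequencies, and the other lists contain at most $2n_0^2k/\gamma$ far pairs. By Lemma~\ref{lem:far} the number of far pairs falls to $\gamma k/2$ or less after $\bigo(\log(1/\gamma))$ prunings. Stage (4) therefore sets aside at most $\gamma k/2$ frequencies. Each remaining list lies in an interval of length $1+1/\tau_0$, and the same $\bigo(1)$ shifts of Lemma~\ref{lem:clw} resolve all of these frequencies.

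\emph{Running time.} All differences of indices are at most $4R$. The sum $D$ has at most $Lk\nb\le2kL^2$ terms. Lemma~\ref{lem:search} with $\zeta=1/(12L)$ finds an $\alpha$ with
\[
 D(\alpha)\le\frac{k\nb}{12\tau}+\frac{k\nb}{12},
\]
which implies \eqref{eq:good}. Thus each of the $\bigo(\log R)$ halvings and prunings in stages (1) and (2) costs $\bigo(kL^2\log(LR))$. In stage (3) we use Lemma~\ref{lem:search} with $\zeta=\tau_0/4$. The number of far pairs decreases geometrically, so this stage costs $\bigo(k\gamma^{-1}\log R)$. Stage (4) costs $\bigo(k)$.

In the randomized version we draw $\alpha$ uniformly from $(0,\tau]$, or from $(0,\tau_0]$, until it satisfies the required inequality. Testing an $\alpha$ needs no reading. By Markov's inequality a draw succeeds with probability at least $\frac12$ in stages (1) and (2), and at least $\tau_0/4$ in stage (3). This removes the logarithmic cost of the bisection.
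\end{proof}

\begin{coro}\label{coro:main}
The bound \eqref{eq:intro} is attained deterministically in $k\cdot\mathrm{poly}(\log R,1/\gamma)$ operations. In particular, $\log_QR+\bigo(1)$ shifts resolve one frequency, and $\log_QR+\bigo(\log k)$ shifts resolve all of $k\ge2$ frequencies.
\end{coro}

\begin{proof}
Take $L=\lceil n_0+\log^4R\rceil$. For the last two statements take $\gamma=\frac12$ and $\gamma=1/k$.
\end{proof}

\subsection{Use in the Fourier algorithm}
Let $S(t)=\sum_{\oo\in\Omega}a_\oo e^{2\pi i\oo t}$ have $k$ integer frequencies in $[-N/2,N/2)$. One pass of the algorithm of \cite{CLW} computes length-$p$ DFTs of noisy samples of $S(j/p+\eps)$, and examines the $k$ largest bins. If $\oo$ is alone in its residue class modulo $p$, its bin contains $pa_\oo e^{2\pi i\eps\oo}$ plus noise.

Suppose that this noise has modulus less than $p|a_\oo|\sin(\pi\delta)$ at $\eps=0$ and at each shift used. Then the argument of the ratio of the shifted bin to the unshifted bin, divided by $2\pi$, satisfies \eqref{eq:reading}. With largest shift $E=1/p$, a resolved frequency is known to within $\delta p<p/2$. Rounding to its residue class recovers it exactly.

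For $N\ge2p$, Corollary~\ref{coro:main} therefore carries out the pass with $\log_Q(N/p)+\bigo(\log(1/\gamma))$ FFTs, in place of $\log_{Q-1}(N/p)+\bigo(1)$, and leaves fewer than $\gamma k$ additional bins to the next pass. Bins with collisions or excessive noise do not affect this guarantee for the other bins, since Theorem~\ref{theo:main} holds for arbitrary readings. With $L$ and $\gamma$ constant, the randomized version comes arbitrarily close to the growth factor $Q$, and its expected decoding cost is $\bigo(k\log(N/p))$, the same order as in \cite{CLW}.

\section{Lower Bounds}\label{sec:lower}

The bounds of this section use only integer frequencies and hold for shifts of any size. Write $Q=m+\theta$ with $m=\lfloor Q\rfloor\ge2$, and put
\[
 \Lambda=Q-\frac{\theta(1-\theta)}{m-\theta}.
\]
Then $\Lambda<Q$ unless $Q$ is an integer. The next lemma is an explicit instance of Lov\'asz's bound \cite{Lov}.

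\begin{lem}\label{lem:pack}
If every two distinct points of $X\subset\T^M$ are at distance at least $\eta$, then $|X|\le\Lambda^M$.
\end{lem}

\begin{proof}
For $0\le s\le\frac12$, the function $\Delta_s(x)=\max\{s-\|x\|,0\}$ has mean $s^2$ and Fourier coefficients $\sin^2(\pi rs)/(\pi r)^2$ for $r\ne0$. Since $\theta\eta=1-m\eta$, we have
\[
 |\sin(\pi r\theta\eta)|=|\sin(\pi rm\eta)|\le m|\sin(\pi r\eta)|.
\]
So $f=\Delta_\eta-m^{-2}\Delta_{\theta\eta}$ has nonnegative Fourier coefficients. It vanishes when $\|x\|\ge\eta$. Expanding in Fourier series gives
\[
 |X|f(0)^M=\sum_{x,x'\in X}\prod_{j=1}^Mf(x_j-x_j')\ge|X|^2\hat f(0)^M .
\]
Finally, $f(0)/\hat f(0)=Q(m^2-\theta)/(m^2-\theta^2)=\Lambda$.
\end{proof}

\begin{theo}\label{theo:lower}
Let $0<\gamma\le\frac12$. Suppose that an adaptive algorithm always uses at most $M$ shifts and leaves fewer than $\gamma k$ of $k$ frequencies unresolved. Then $M\ge\log_Q\lfloor R\rfloor$. If $Q$ is not an integer and $\gamma\ge1/\min\{k,R\}$, then
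\[
 M\ge\log_QR+c\log(1/\gamma)-\bigo(1),\qquad
 c=\frac1{2\log\Lambda}-\frac1{2\log Q}>0 .
\]
\end{theo}

\begin{proof}
The interval $I$ contains at least $\lfloor R\rfloor$ integers. By averaging over $b$, at every shift some reading is consistent with at least a fraction $\eta$ of the integers that remain. Give this reading for all $k$ frequencies. After $t$ shifts at least $\eta^t\lfloor R\rfloor$ integers remain, and no frequency is resolved while two remain. This proves the first bound.

For the second, let $s=\lfloor\gamma^{-1/2}\rfloor\le\lfloor R\rfloor$. We may assume $s\ge2$. Follow the strategy above for $t=\lfloor\log_Q(\lfloor R\rfloor/s)\rfloor$ shifts, and select $s$ of the remaining integers. Assign each pair of them to $\lceil\gamma k\rceil$ of the $k$ indices, using no index twice. This is possible because $\binom s2\le1/(2\gamma)$ and $\lceil\gamma k\rceil\le2\gamma k$.

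From now on, give each assigned index a reading consistent with the first integer of its pair, and also with the second whenever possible. Give the other indices exact readings of one of the selected integers. If the difference of some pair is never separated, then at least $\gamma k$ frequencies stay unresolved. So the remaining shifts, at most $M-t$ in number, separate all these differences. Lemma~\ref{lem:pack} gives $M-t\ge\log_\Lambda s$, and the claim follows.
\end{proof}

Let $M(R)$ be the least number of fixed shifts that resolve every frequency in $I$, and let $\bfix=\limsup_{R\to\infty}R^{1/M(R)}$.

\begin{theo}\label{theo:fixedlower}
We have $\lfloor Q\rfloor\le\Gamma(\eta)\le\bfix\le\Lambda$. In particular, $\bfix=Q$ if and only if $Q$ is an integer. Moreover, $\bfix=\Gamma(\eta)$ for all but countably many $\delta\le\frac16$.
\end{theo}

\begin{proof}
The first two inequalities are Corollary~\ref{coro:fixed}. Suppose that $\eps_1,\dots,\eps_M$ resolve every frequency, and let $q=\lfloor R\rfloor$. Each integer $1\le d<q$ is separated by one of the shifts, so $q\le\Lambda^M$ by Lemma~\ref{lem:pack}.

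Now let $0<\eta'<\eta\le\frac13$, and put $\zeta=\eta-\eta'$ and $r=\lceil\log(1/\zeta)\rceil$. Let $z_j$ be an integer nearest to $q\eps_j$. The point
\[
 g=(z_1,\dots,z_M,1,2,4,\dots,2^r)/q\in\T^{M+r+1}
\]
has order $q$. We claim that $\|dg\|>\eta'$ for $1\le d\le q/2$.

If $d\le\zeta q$, then $\|dz_j/q\|\ge\eta-\zeta/2$ for any $\eps_j$ that separates $d$. Otherwise $\|d/q\|>\zeta$. When $\|x\|<\frac13$, either $\|2x\|=2\|x\|$ or $\|2x\|>\frac13$. Hence $\|2^id/q\|\ge\frac13$ for some $0\le i\le r$, and the claim holds.

Thus $\Gamma(\eta')\ge q^{1/(M+r+1)}$. Letting $R\to\infty$ gives $\bfix\le\Gamma(\eta')$. So $\bfix=\Gamma(\eta)$ whenever the monotone function $\Gamma$ is continuous at $\eta$.
\end{proof}

\section{Gross Errors and Two Rounds}\label{sec:gross}

The results so far, like the theorem of \cite{CLW}, require \eqref{eq:reading} at every shift. We now let a fraction $\rho$ of the readings be arbitrary, and we allow any $\delta<\frac12$. A frequency \emph{agrees} with $M$ readings if it is consistent with at least $(1-\rho)M$ of them. Put
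\[
 \mathcal C(\rho,\eta)=\rho\log\frac{\rho}{1-\eta}+(1-\rho)\log\frac{1-\rho}{\eta},
\]
so that $\mathcal C(0,\eta)=\log Q$. We adapt the argument of Zyablov and Pinsker \cite{ZP} for random linear codes, with the absence of small integer relations in place of linear independence. No bound on the decoding time is claimed in this section.

\begin{theo}\label{theo:list}
Let $0<\delta<\frac12$, $0\le\rho<1-\eta$ and $0<c<\mathcal C(\rho,\eta)$. There is a constant $\ell=\ell(\delta,\rho,c)$ with the following property. For every $R$ and every $M\ge(\log R)/c$ there are $M$ fixed shifts such that, for any readings, the agreeing frequencies in $I$ are covered by $\ell$ unit intervals. For $c>\mathcal C(\rho,\eta)$ this fails, even with adaptive shifts.
\end{theo}

\begin{proof}
Fix $c'$ with $c<c'<\mathcal C(\rho,\eta)$. The usual Chernoff optimization gives
\[
 \mathcal C(\rho,\eta)=\sup_{0<\lambda<1}\log\frac{\lambda^\rho}{\lambda+(1-\lambda)\eta}.
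\]
We can therefore choose $\lambda\in(0,1)$, a small $\tau$ with $1/\tau\in\Z$, and a real trigonometric polynomial $\varphi$ such that
\[
 \varphi\ge\lambda\text{ on }\T,\qquad
 \varphi\ge1\text{ on }[0,\eta+2\tau],\qquad
 \hat\varphi(0)\le2^{-c'}\lambda^\rho .
\]
Let $G\ge1$ bound the degree of $\varphi$. Draw $\eps_1,\dots,\eps_M$ independently and uniformly from $(0,1]$. For $y\in(\tau\Z/\Z)^M$ let
\[
 A_y=\Bigl\{a\in\Z:\ |a|\le R,\ \prod_{j=1}^M\varphi(\eps_ja-y_j)\ge\lambda^{\rho M}\Bigr\}.
\]

Fix any readings and an integer $0\le i<1/\tau$. If $\{\oo\}\in[i\tau,(i+1)\tau)$ and $\oo$ is consistent with the $j$th reading, then $\eps_j\lfloor\oo\rfloor$ lies in an arc of length $\eta+\tau$ that does not depend on $\oo$. This arc is contained in $[y_j,y_j+\eta+2\tau]$ for some $y_j\in\tau\Z$. So the integer parts of the agreeing frequencies lie in a union of $1/\tau$ sets $A_y$. It suffices to bound the sizes of all these sets.

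Call a tuple of integers $(a_1,\dots,a_t)$ \emph{free} if $\sum_ig_ia_i\ne0$ for every nonzero $g\in\Z^t$ with all $|g_i|\le G$. For a free tuple, expanding $\varphi$ shows that $\prod_{i,j}\varphi(\eps_ja_i-y_j)$ has expectation $\hat\varphi(0)^{tM}$. By Markov's inequality, the tuple lies in $A_y$ with probability at most $2^{-c'tM}$. Hence the probability that some $A_y$ contains a free $t$-tuple is at most
\[
 (3R)^t\tau^{-M}2^{-c'tM}\le3^t\bigl(2^{-(c'-c)t}/\tau\bigr)^M .
\]
Fix $t$ so that the last bracket is at most $\frac12$. The probability is then less than one for $M\ge2t$. For smaller $M$ the range $R$ is bounded, and there is nothing to prove.

Choose shifts for which no $A_y$ contains a free $t$-tuple. Take a maximal free tuple $(a_i)$ in $A_y$, possibly empty. Every $a\in A_y$ satisfies $ga=\sum_ig_ia_i$ for some integers $1\le g\le G$ and $|g_i|\le G$. Therefore $|A_y|\le G(2G+1)^t$, as required.

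For the converse, let the readings be independent and uniform on $\T$. However the shifts are chosen, a given frequency agrees with probability
\[
 \Pr[\mathrm{Bin}(M,1-\eta)\le\rho M]=2^{-(\mathcal C(\rho,\eta)+o(1))M}.
\]
If $R=2^{cM}$ with $c>\mathcal C(\rho,\eta)$, the expected number of agreeing integers in $I$ tends to infinity with $M$.
\end{proof}

\begin{coro}\label{coro:two}
Let $\delta<\frac14$ and $1<\beta<Q$, and suppose that at most $e$ readings violate \eqref{eq:reading}. One can determine $\oo$ to within $\delta$ from $\log_\beta R+\bigo_\beta(e+1)$ fixed shifts, followed by a single round of $\bigo_\beta(e+1)$ shifts that depend on the first readings.
\end{coro}

\begin{proof}
Choose a small $\rho>0$ with $\mathcal C(\rho,\eta)>\log\beta$, and apply Theorem~\ref{theo:list} with $M=\lceil\max\{\log_\beta R,\,e/\rho\}\rceil$. The true frequency agrees with the readings. The differences of agreeing frequencies lie in $\ell^2$ intervals of length $2$.

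For $j\ge0$, the shift $(Q-1)^{-j}$ separates every number in the range $[\eta(Q-1)^j,\eta(Q-1)^{j+1}]$. These ranges cover $[\eta,\infty)$, and only $\bigo_\beta(1)$ of them meet our $\ell^2$ intervals. Use each of the corresponding shifts $2e+1$ times. Two frequencies that each violate at most $e$ readings have a common consistent reading at each of these shifts. So they differ by less than $\eta$, and we output the midpoint of the smallest interval containing all such frequencies.
\end{proof}

\section{Conclusion}\label{sec:conc}

For phase errors below $\delta<\frac14$, the optimal growth factor of multiscale frequency estimation is $1/(2\delta)$. An efficient adaptive algorithm attains it up to a bounded number of shifts. Two rounds suffice to approach it, even when $o(\log R)$ of the readings are arbitrary. Fixed shifts beat the geometric procedure of \cite{CLW} for every $\delta<\frac14$, and they approach the optimum exactly when $1/(2\delta)$ is an integer.

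Two questions remain open. We have not found the numerical value of $\bfix$ for non-integer $Q$. For almost all $\delta\le\frac16$, Theorem~\ref{theo:fixedlower} reduces this to the subgroup capacity problem of \cite{BPZ}. We also do not know whether the rate of Theorem~\ref{theo:list} can be reached with explicit shifts and polynomial-time decoding.

\end{document}
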